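# Fault-Tolerant Offline Multi-Agent Path Planning Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent path planning with crash faults (MAPPCF), up to $f$ agents may stop forever and become obstacles. Each agent senses only adjacent vertices, and every agent that does not crash must eventually stay on its goal. Okumura and Tixeuil proved that the problem is NP-hard. We prove that deciding whether a solution exists is RE-complete, and hence undecidable. This holds on undirected graphs, with anonymous or named failure detectors, for every fixed $f\ge 10$ under synchronous execution and every fixed $f\ge 4$ under sequential execution. For these values of $f$, no computable function bounds the size of a smallest solution.

## 1 Introduction

A robot that breaks down in a shared workspace blocks the others, and distant robots may not know about it. Okumura and Tixeuil (2023) formalized offline planning for this situation as MAPPCF. They showed that finding a solution is NP-hard in each of their four models, and that verifying one is co-NP-complete. They gave no upper bound for finding a solution, and they listed complete algorithms as future work. To our knowledge, NP-hardness has remained the best lower bound.

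This paper determines the complexity of the problem. It makes two contributions.

**We prove that MAPPCF is RE-complete in all four models.** In other words, it is equivalent to the halting problem. Undirected graphs and a fixed crash bound suffice: any $f\ge10$ in the synchronous model, and any $f\ge4$ in the sequential model. The number of agents is part of the input.

**We derive limits on solvers.** For these crash bounds, no algorithm both solves every solvable instance and reports every unsolvable one. The size of a smallest solution has no computable bound. In the synchronous model, neither does the optimal worst-case makespan.

Both reductions start from the contractibility of a loop in a simplicial complex. Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997) used this problem to prove that the solvability of distributed tasks is undecidable. A distributed task comes with an output specification and a fixed means of communication, whereas an MAPPCF instance has neither. Its agents may wait, backtrack, enter each other's routes, and signal by moving. Our main work is to control all these behaviors through the threat of a few crashes.

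Section 2 recalls the problem and Section 3 collects basic facts. Section 4 proves the main theorem, and Section 5 gives its consequences for solvers. Sections 6 and 7 discuss related work and open questions.

## 2 Problem Definition

We use the model of Okumura and Tixeuil (2023).

**Instance.** An instance consists of a graph, a set of agents with distinct starts $s_i$ and distinct goals $g_i$, and a crash bound $f$. All our graphs are undirected.

**Crash and Failure Detector.** A crashed agent occupies its vertex forever. An agent is *live* until it crashes, and *correct* if it never crashes. For each adjacent vertex, an agent's detector reports whether the vertex is vacant, holds a live agent, or holds a crashed agent. A named detector (NFD) also identifies a crashed agent. An anonymous detector (AFD) does not.

**Plan.** A plan is a finite list of paths with transition rules. The agent begins on a designated primary path. A rule maps the current path, the index reached on it, and the detector's output to a new path starting at the current vertex.

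**Synchronous Execution (SYN).** In each step some agents may crash. All live agents then apply their rules and advance simultaneously. A path may repeat a vertex in order to wait. Two agents collide if they occupy the same vertex or swap vertices.

**Sequential Execution (SEQ).** An unknown schedule activates agents one at a time, each infinitely often. An activated live agent applies its rules and advances if its next vertex is free. Crashes occur between activations.

**Solution.** A solution assigns a plan to each agent so that, in every execution with at most $f$ crashes, no collision occurs and every correct agent reaches its goal. As in classical multi-agent pathfinding (Stern et al. 2019), reaching a goal means eventually staying on it. An agent may visit and leave its goal before then.

## 3 Preliminary Analysis

### 3.1 Power of Plans

A *finite program* repeatedly reads the detector, updates a finite memory, and either waits or moves to a vacant neighbor.

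**Lemma 1.** *Every finite program can be written as a plan. In each model, the set of solvable instances is recursively enumerable.*

*Proof.* Let the primary path be $(s_i)$. List one copy of the path $(u,v)$ for each memory state and each move from $u$ to $v$. For waiting, use copies of $(u,u)$ in SYN and of $(u)$ in SEQ. At the last index of a path, the rule selects the copy that represents the program's next move and memory state.

Given plans, the paths, indices and crash flags of all agents form a finite transition system. The plans fail exactly when this system has a reachable collision, or a reachable closed walk along which some live agent is off its goal at least once. In SEQ, the walk must activate every agent. These conditions are decidable, so we can enumerate and test all sets of plans. ∎

### 3.2 Loop Contractibility

A *loop instance* is a pair $(K,C)$ with the following properties:

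- $K$ is a finite connected simplicial complex in which every closed edge walk of length at most four is contractible.
- $C$ is a chordless cycle of $K$ with at least four edges.

Two vertices of $K$ are *close* if they are equal or adjacent.

We use the Novikov–Boone theorem in the following form (Boone 1959; Rotman 1995, Chapter 12). For every Turing machine $M$, there are a finitely presented group and a polynomial-time map $x\mapsto w_x$ such that $w_x=1$ in the group if and only if $M$ halts on $x$. The next two lemmas are standard.

**Lemma 2.** *Deciding whether $C$ is contractible in a loop instance is RE-hard under polynomial-time many-one reductions.*

*Proof.* Add a generator $t$ and the relation $t=w_x$ to the presentation. Triangulate the presentation complex so that $t$ is a simple cycle. Let $K$ and $C$ be the barycentric subdivisions of this complex and this cycle. Then $C$ is chordless, has at least six edges, and is contractible exactly when $w_x=1$.

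The vertices of $K$ are simplices of the triangulation, and two are adjacent when one contains the other. Hence any three pairwise adjacent vertices span a simplex. It remains to consider a chordless four-cycle, which has the form $\sigma\subset\tau\supset\sigma'\subset\tau'\supset\sigma$. The vertex $\tau\cap\tau'$ is adjacent to all four of its vertices, so the cycle is contractible. ∎

Let $\Delta$ be a triangle or a square. Cut $C$ into consecutive paths with at least one edge each, and match them in cyclic order with the sides of $\Delta$. Each of these paths is an induced subgraph of $K$, because $C$ is chordless.

**Lemma 3.** *If $C$ is contractible, there are $\varepsilon>0$ and a map $\varphi$ from $\Delta$ to the vertices of $K$ with two properties. Points at distance less than $\varepsilon$ have close images, and each side is mapped into its path.*

*Proof.* Take a continuous map $F:\Delta\to|K|$ that sends each side onto its path. By the Lebesgue number lemma, there is $\varepsilon>0$ such that $F$ maps the $\varepsilon$-ball around each point $z$ into the open star of some vertex $\varphi(z)$.

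If $|z-z'|<\varepsilon$, then $F(z')$ lies in the stars of both $\varphi(z)$ and $\varphi(z')$, so these vertices are close. Moreover, $\varphi(z)$ is a vertex of the smallest simplex containing $F(z)$. This gives the second property. ∎

## 4 Computational Complexity

**Theorem 1.** *Fix $f\ge10$ for SYN or $f\ge4$ for SEQ, and fix either detector type. Deciding whether an MAPPCF instance on an undirected graph has a solution is RE-complete under polynomial-time many-one reductions.*

The theorem follows from Lemmas 1 and 2 together with Theorems 2 and 3 below. Their reductions cover both detector types, since NFD can emulate AFD.

The two constructions share some vocabulary. A few *core agents* carry out the computation. Each has its own set of vertices, called its *territory*, and the union of the territories is the *core*. Some pairs of core vertices are declared *forbidden*. A pair is *full* when both its vertices are occupied.

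Each forbidden pair is enforced by an additional agent, its *witness*. A witness normally reaches its goal through one of several *doors*. Every door is the start of a *keeper*, whose goal is a new leaf attached to that door. If all these keepers crash on their doors, the witness must pass through the forbidden pair instead. Core agents cannot see the doors of witnesses, so they cannot risk filling the pair.

In both constructions, the graph has only the edges that are listed.

### 4.1 Synchronous Execution

**Theorem 2.** *Fix $f\ge10$. From a loop instance $(K,C)$, one can construct in polynomial time an instance with the following properties in SYN. If $C$ is contractible, it has a solution with AFD. If it has a solution with NFD, then $C$ is contractible.*

The crash times of two agents will select a point of a square. Two other agents each observe this point approximately and must choose close vertices of $K$ without communicating.

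*Proof.* Put $k=f-5$, so that $2k\ge f$. Let $\Delta=[0,1]^2$. For $i\in\{1,2\}$, let $C_{i,0}$ and $C_{i,1}$ be the paths matched with the sides $z_i=0$ and $z_i=1$.

#### A. The instance

The core agents are two *walkers* $1,2$ and two *readers* $a,b$.

- The territory of walker $i$ has a hub $h_i$ adjacent to the start $s_i$, to two *windows* $o_{i,a},o_{i,b}$, and to an *end* $e_i$. It also has an *exit* $y_i$ adjacent to $e_i$.
- The territory of reader $r$ has the start $s_r$, a vertex $x_r$ adjacent to $s_r$, and an exit $y_r$. For each vertex $v$ of $K$, it has an *output* $(r,v)$ adjacent to $x_r$ and $y_r$.
- The start $s_r$ of reader $r$ is adjacent to the windows $o_{1,r}$ and $o_{2,r}$.
- The goals $g_1,g_2,g_a$ are new vertices that belong to their owners' territories. The goal $g_b$ is a new vertex outside the core.

The forbidden pairs are:

- **(F1)** any two vertices of one territory;
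- **(F2)** $\{(a,u),(b,v)\}$ when $u$ and $v$ are not close;
- **(F3)** for each walker $i$ and reader $r$, the pairs $\{s_i,(r,v)\}$ with $v\notin C_{i,0}$ and the pairs $\{e_i,(r,v)\}$ with $v\notin C_{i,1}$.

Add a clique $Q=\{q_0,\dots,q_{f+2}\}$, called the *lobby*. Add *guards* numbered $1,\dots,f+2$, and one witness per forbidden pair, all with new starts and goals. Core agents, guards and witnesses are called *principals*. Each principal $w$ has $k$ doors of its own, with their keepers, and a set $X_w$ of *keys*:

| Principal | Keys |
|---|---|
| walkers $1,2$ | $\{x_a\}$ |
| reader $a$ | $\{x_b\}$ |
| reader $b$ | $\{q_0\}$ |
| guard $j$ | $\{q_j\}$ |
| witness | its forbidden pair |

Finally, add these edges:

- Join each goal $g_w$ of a principal to its keys and its doors.
- Join every door of $w$ to all of $Q\setminus X_w$. If $w$ is a core agent, also join these doors to $y_w$.
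- Join the start of every guard or witness $w$ to all of $Q\setminus X_w$.
- Join every core vertex that is not a goal to all of $Q\setminus\{q_0\}$.

#### B. A contractible loop gives a solution

Take $\varepsilon$ and $\varphi$ from Lemma 3, and an integer $N>\sqrt2/\varepsilon$. All keepers move to their goals in the first step. The principals then receive consecutive time slots of length $4N+10$. The order is $1,2,a,b$, then the guards by number, then the witnesses. Only the owner of a slot moves, and only to vacant vertices. Thus no collision occurs.

Each principal has a *regular route*.

- Walker $i$ moves to $h_i$, repeats $o_{i,a},h_i,o_{i,b},h_i$ exactly $N$ times, and continues to $e_i$ and $y_i$.
- Before its slot, reader $r$ counts the steps in which it sees a live agent on $o_{i,r}$. Let $n_{i,r}$ be this count, capped at $N$. Its route is $x_r$, then $(r,\varphi(n_{1,r}/N,n_{2,r}/N))$, then $y_r$.
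- Guard $j$ moves to a vacant vertex among $q_0,\dots,q_{j-1}$.
- A witness moves to any vacant lobby vertex.

If $w$ cannot continue its regular route, it takes a *detour*: it moves to a vacant vertex of $Q_w=Q\setminus(X_w\cup\{q_0\})$. After either the route or the detour, $w$ is adjacent to all its doors. If one is vacant, $w$ passes through it to $g_w$.

Otherwise, $w$ is *jammed*. It moves to a vacant vertex of $Q_w$, from which it sees all its keys that are not goals. If one of them is vacant, $w$ passes through it to $g_w$. If none is, and $w$ has a key $g_i$, it passes through a vacant door of $i$ and then through $g_i$.

We show by induction that every principal arrives within its slot unless it crashes. At the start of the slot of $w$, every keeper and every earlier principal is crashed or on its goal. The goal $g_w$ is vacant, since another agent can enter it only after this slot.

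The required vertices of $Q_w$ exist. Indeed, $|Q_w|\ge f+1$, and all its occupants other than $w$ are crashed. If $w$ itself occupies the lobby when it needs such a vertex, then it is jammed, and $k$ of the crashes lie on its doors. It therefore suffices to show that a jammed principal $w$ can pass through a key.

*Case 1: no earlier principal was jammed.* Then no earlier principal took a detour. To see this inductively, note that each core agent was alone in its territory, and that at most $j-1$ agents entered the lobby before guard $j$. Consequently, if $w$ is a core agent or a guard, nobody has visited its key yet.

Suppose that $w$ is a witness. We check that no forbidden pair is full.

- Each territory contains at most its owner, which settles (F1).
- The counts satisfy $|n_{i,a}-n_{i,b}|\le1$. The readers' points are therefore at distance less than $\varepsilon$, which settles (F2).
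- A walker left on $s_i$ gave both readers the count $0$, and a walker left on $e_i$ gave both the count $N$. This settles (F3).

So $w$ has a vacant key. If its only vacant key is a goal $g_i$, then $i$ has crashed on the other key. In that case some door of $i$ is vacant, since otherwise there would be $2k+1>f$ crashes.

*Case 2: an earlier principal was jammed.* The doors of the two principals hold $2k\ge f$ crashed agents, so there are no other crashes. Every principal has a key that is not a goal, and this key of $w$ is then vacant.

All these programs are finite and use only AFD. By Lemma 1, they form a solution.

#### C. A solution gives a contraction

Fix a solution with NFD. A *test execution* is a finite execution satisfying two conditions:

- Only $1$, $2$ and $a$ may crash.
- No live agent executes a step from an end or an output. An agent arriving there crashes before its next step, unless the execution stops first.

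Every prefix of a test execution is a test execution.

**Claim 1.** *At the end of every test execution, the following hold.*

1. *Each core agent is in its territory, but not on its exit or goal. Guards and witnesses are on their starts. Each keeper is on its own door or goal.*
2. *No forbidden pair is full.*
3. *If $x_a$ is occupied, both walkers have crashed. If $x_b$ is occupied, $a$ has crashed.*

*Proof.* We use induction on the length $t$, for all test executions simultaneously. The case $t=0$ is clear, so let $t\ge1$.

Before time $t$, no agent is adjacent to a keeper's door or goal, except that keeper itself. Hence, for any principal $w$, we can crash all its keepers before their first move without changing the first $t$ moves of any other agent. We call this *sealing* $w$. After sealing one principal, at least $f-k-3=2$ further crashes are allowed. We now examine time $t$.

(a) *The goals of $b$, the guards and the witnesses are vacant.* Their owners were not adjacent to them at time $t-1$. Any other occupant could crash there and keep the owner out forever.

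(b) *The lobby is vacant.* Suppose that $q_j$ is occupied, and let $w$ be the principal with key $q_j$. Neither $w$ nor its keepers were adjacent to $q_j$, so the occupant is another agent. Seal $w$ and crash the occupant. Every neighbor of $g_w$ now holds a crashed agent, while $w$ is live and is not on $g_w$. This is a contradiction.

(c) *No forbidden pair is full.* The pair's witness and its keepers were not adjacent to the pair. Sealing the witness and crashing both occupants would again enclose its goal.

Statements (a)–(c) are now established for every test execution of length $t$.

(d) *Each core agent is in its territory.* By (a) and (b), a core agent can leave its territory only for another one. Suppose first that reader $r$ enters the territory of $i$. Necessarily $i\in\{1,2,a\}$.

If $i$ and $r$ were not adjacent at time $t-1$, crash $i$ at the start of step $t$, unless it has already crashed. The reader makes the same move. We obtain a test execution of length $t$ with two agents in one territory, contrary to (c).

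If they were adjacent, then $i$ was a walker on $o_{i,r}$ and $r$ was on $s_r$. The walker cannot move to $s_r$, since that would be a swap. It therefore stays in its territory, again contrary to (c).

Thus both readers stay in their territories. By (c), no walker can then enter a reader's start.

(e) *The rest of item 1 holds.* Guards and witnesses cannot have moved, by (b). A keeper can leave its door and goal only for the lobby, an exit, or a principal's goal, all of which (a)–(d) exclude. A core agent could reach its exit only by a step from an end or an output. It was not adjacent to its goal at time $t-1$.

(f) *Item 3 holds.* Otherwise, some $w\in\{1,2,a\}$ is live while a reader occupies its key. Seal $w$ and crash that reader. The only neighbors of $g_w$ that do not hold crashed agents are goals of witnesses. In the continuation without further crashes, $w$ must visit one of them. Crashing $w$ there defeats the corresponding witness. ∎

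Consider executions in which $b$ does not crash and $a$ crashes exactly when it reaches an output. By Claim 1, while a walker is live and has not passed its end, both readers are live on their starts. The walker sees no other agent. Walker $i$ therefore follows a fixed walk $\sigma_i(0),\sigma_i(1),\dots$, independently of the other walker.

This walk reaches $e_i$. Otherwise, let the other walker crash immediately. All prefixes of the resulting execution are test executions, so $i$ never reaches its goal. Let $L_i$ be the first index with $\sigma_i(L_i)=e_i$.

For each grid point $z=(t_1,t_2)$ with $0\le t_i\le L_i$, let walker $i$ crash after exactly $t_i$ steps. Reader $b$ eventually reaches an output, since otherwise Claim 1 would keep it from its goal forever. To do so it passes $x_b$. By item 3, $a$ has by then crashed on an output, and both walkers have crashed as well.

Write the two outputs as $(a,\alpha(z))$ and $(b,\beta(z))$. By item 2, $\alpha(z)$ and $\beta(z)$ are close. Both lie on $C_{i,0}$ if $t_i=0$, and both lie on $C_{i,1}$ if $t_i=L_i$.

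A reader's output is determined by the histories of its two windows, since all other vertices that it sees are vacant. Replacing $t_i$ by $t_i+1$ changes a window's history only if that window is $\sigma_i(t_i)$ or $\sigma_i(t_i+1)$. These two vertices are equal or adjacent, so they do not include both windows of $i$.

We can therefore give each increment $(i,t_i)$ a *type*, $a$ or $b$, such that the reader of this name keeps its output for every value of the other coordinate.

Map each grid point $z$ to $\alpha(z)$. Map a grid edge $zz'$ of type $a$ to the constant walk, and one of type $b$ to the walk $\alpha(z),\beta(z),\alpha(z')$. The latter is a walk because $\beta(z)=\beta(z')$. Opposite edges of a grid cell have the same type, so there are three cases.

- If both types are $a$, the cell's boundary maps to a point.
- If both are $b$, then $\beta$ is constant on the cell's corners. The image consists of back-and-forth steps from this one vertex.
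- If the types differ, the image is a closed walk of length at most four.

In each case the image is contractible. Hence the image of the boundary of the whole grid is contractible.

Each side of the grid maps to a walk inside the corresponding induced path of $C$. Each corner maps to the unique common vertex of two consecutive paths. The image of the boundary is thus homotopic to $C$, and $C$ is contractible. This proves Theorem 2. ∎

### 4.2 Sequential Execution

**Theorem 3.** *Fix $f\ge4$. From a loop instance $(K,C)$, one can construct in polynomial time an instance with the following properties in SEQ. If $C$ is contractible, it has a solution with AFD. If it has a solution with NFD, then $C$ is contractible.*

An agent in SEQ cannot reliably count another agent's visits, so the previous construction does not apply. Instead, five agents will exchange messages through intermediaries while remaining invisible to one another.

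*Proof.* Let $\Delta$ be a triangle with corners $1,2,3$, and let $C_{12},C_{23},C_{31}$ be the paths matched with its sides. Define
$$T_{12}=\{1,2,4\},\qquad T_{23}=\{2,3,5\},\qquad T_{31}=\{3,1,4\}.$$

#### A. The instance

The core agents are five *clients* $1,\dots,5$ and a *mailbox* $m_{pq}$ for each unordered pair of clients.

The territory of client $p$ contains its start $s_p$, a hub $h_p$ adjacent to $s_p$, its goal $g_p$, and the following vertices.

- For each $q\ne p$, there is a *port* of three vertices labeled $*,0,1$. The vertex $*$ is adjacent to the other two and to $h_p$.
- There is an *output* $(p,v,S)$ for each vertex $v$ of $K$ and each set $S$ of clients such that $S\subseteq T_{ij}$ implies $v\in C_{ij}$ for all three sides. Each output is adjacent to $h_p$ and $g_p$.

The territory of $m_{pq}$ is a clique on $\{*,0,1\}^2$, with one coordinate for $p$ and one for $q$. The mailbox's start and goal are both $(*,*)$. All nine vertices are adjacent to all vertices of the port of $p$ for $q$ and of the port of $q$ for $p$.

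The forbidden pairs are:

- **(F1)** any two vertices of one territory;
- **(F2)** two outputs whose vertices in $K$ are not close;
- **(F3)** $\{s_q,(p,v,S)\}$ with $q\in S$.

A *trap with $d$ doors attached at $(\mu,\mu')$* consists of a witness with a new start and goal, together with $d$ doors and their keepers. The doors are adjacent to both the witness's start and its goal. In addition, the start is adjacent to $\mu$ and the goal to $\mu'$.

A *mine* is a new vertex $\mu$ together with two traps, each with $f-1$ doors and attached at $(\mu,\mu)$.

For each forbidden pair $X$, add two mines $\mu_X,\mu'_X$, each adjacent to both vertices of $X$. Attach a trap with $f-2$ doors at $(\mu_X,\mu'_X)$. Its witness is the witness of $X$. Finally, give each client an *escape mine* adjacent to its whole territory.

#### B. A contractible loop gives a solution

Throughout, an agent whose next vertex holds another live agent waits.

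*Exchanging bits.* To send a bit to $m_{pq}$, client $p$ moves from $*$ to the port vertex with that label. It waits until it sees an agent on a mailbox vertex whose $p$-coordinate is a bit, and takes this bit as the reply. It then returns to $*$ and waits until it sees an agent on a mailbox vertex whose $p$-coordinate is $*$.

At each activation, the mailbox updates both of its coordinates by the following rule.

- If no live agent is on a bit vertex of the corresponding port, the coordinate becomes $*$.
- If such an agent is present and the coordinate is $*$, the mailbox records the bit and sets the coordinate to its reply.
- Otherwise, the coordinate is unchanged.

A fixed number of exchanges forms a session, in which the client sends a request and then receives an answer. A request either stores the client's entry for a given round or asks for the other client's entry for that round. The answer is "none" if that entry has not been stored yet.

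*Choosing outputs.* We use the standard averaging method for approximate agreement (Dolev et al. 1986; Attiya, Lynch, and Shavit 1994). Take $\varepsilon$ and $\varphi$ from Lemma 3, and choose $N$ with $(4/5)^N\operatorname{diam}\Delta<\varepsilon$.

Client $p$ holds an entry $(z,S)$, initially with $S=\{p\}$. The initial point $z$ is corner $1$ for clients $1,4$, corner $2$ for clients $2,5$, and corner $3$ for client $3$. The client leaves its start and runs $N$ rounds, each consisting of three actions:

1. It stores its entry in all four of its mailboxes.
2. It asks all four mailboxes for the other clients' entries of this round.
3. It replaces $z$ by the average of the points obtained, and $S$ by the union of the sets obtained, including its own in both cases.

It then passes through $(p,\varphi(z),S)$ to its goal and stays there. The point $z$ is a convex combination of the initial points of clients in $S$. Hence $S\subseteq T_{ij}$ implies $\varphi(z)\in C_{ij}$, and this output exists. Only finitely many entries can arise in $N$ rounds, so sessions of a fixed length suffice.

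*Reacting to crashes.* A client that has not arrived and sees a crashed agent on a core vertex goes to its goal through its escape mine. A mailbox that sees a crashed agent in its own territory returns to its goal and stays there.

A witness passing through the core may disturb an exchange. Ambiguous observations and malformed data are then replaced by fixed defaults, and an undefined output by an arbitrary one. Thus the programs remain finite.

*Traps.* Keepers move to their goals. A witness waits until either a door is vacant or all its doors hold crashed agents. In the first case, it passes through that door. In the second case, it is *jammed* and proceeds as follows.

- A jammed witness of a mine passes through that mine.
- For a pair $X$, write $X=\{u,u'\}$ where $u$ is not a goal. Its jammed witness moves to $\mu_X$. It waits until $u$ is vacant, or until $u$ holds a crashed agent and $u'$ is vacant. It passes through $u$ in the first case and $u'$ in the second, and continues through $\mu'_X$ to its goal.

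We verify correctness in four steps.

(a) *Until a witness enters the core, no forbidden pair is full.* Each territory holds at most its owner, which settles (F1), and the exchanges work as specified. Every client in an output's set $S$ has left its start permanently, which settles (F3).

For (F2), fix a round and consider the first client to finish storing its four copies. Every client that completes this round obtains that client's point $z^*$. Each new point therefore has the form $\frac15z^*+\frac45z'$, where $z'$ is in the convex hull of the round's points. The diameter shrinks by a factor of at least $5/4$ per round. The final points are thus at pairwise distance less than $\varepsilon$, and their images under $\varphi$ are close.

(b) *Mines and goals remain usable.* If a witness of a mine is jammed, no other witness is ever jammed, because $(f-1)+(f-2)>f$. Thus each of $\mu_X$ and $\mu'_X$ is needed by at most one agent.

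An escape mine may be needed by both its client and a jammed witness. In that case there are $f-1$ crashes on doors and one in the core, so neither agent crashes on the mine.

Next, suppose that the witness of $\{u,u'\}$ is jammed and another agent has crashed on $u$. Since $2(f-2)+1>f$, no other witness is ever jammed. The crashed agent is therefore the owner of the territory containing $u$. If $u'$ is a goal, it belongs to that same crashed owner. Hence no agent ever enters the goal of another correct agent.

(c) *Correct core agents arrive.* Each witness enters the core at most once, and leaves at its next activation unless it crashes. So after some time, no further crash occurs and no live witness is ever in the core.

A client's program has finitely many moves and waits. After that time, each move either succeeds or causes an escape. If a client waits on a mailbox whose territory contains a crashed agent, the client sees this and escapes. Otherwise, the mailbox is live and unobstructed, and its next activation establishes the awaited condition. By (b), escapes succeed.

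Thus all correct clients arrive. The ports then contain no live agents, so all correct mailboxes return to $(*,*)$ and stay there.

(d) *Correct trap agents arrive.* By (b), the only remaining case is a jammed witness that waits forever on $\mu_X$, where $X=\{u,u'\}$. Since $u$ is not a goal, (c) shows that it eventually stays vacant or holds a crashed agent. In the first case, the witness proceeds. In the second, (b) shows that no witness enters the core. By (a), $u'$ is then vacant, and the witness again proceeds.

By Lemma 1, these programs form a solution with AFD.

#### C. A solution gives a contraction

Fix a solution with NFD.

**Claim 2.** *In every finite crash-free execution, all mines stay vacant, no forbidden pair becomes full, and each core agent stays in its territory.*

*Proof.* While all mines are vacant, the agents of a trap remain inside it. They neither see nor are seen by outside agents. Deleting their activations therefore changes nobody else's behavior.

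Consider the first entry into a mine. At least one of that mine's two traps does not contain the entering agent. Delete the activations of this trap. Then crash its $f-1$ keepers and the entering agent. The trap's witness is enclosed on its start, a contradiction.

If a pair $X$ becomes full, delete the activations of its trap. Crash its $f-2$ keepers and the two occupants of $X$. From its start, the witness can now reach only $\mu_X$ and the two traps of that mine. Its goal is not among these vertices, a contradiction.

Finally, the first core agent to leave its territory would enter either a mine or an occupied territory. Both are excluded. ∎

A *state* records the local states of all core agents at a moment when no client is in a port. A client is *decided* if it is on an output. The vertex of $K$ in that output is its *value*.

We define a *turn* of an undecided client $p$. Activate $p$ once. If it enters its port for $q$, alternately activate $m_{pq}$ and $p$ until $p$ returns to its hub. Outside the ports, a client sees only vacant vertices. The mailbox used in a turn, if any, therefore depends only on the local state of $p$. The turn involves only $p$ and this mailbox.

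Write $Dp$ for the state after a turn of $p$ from $D$. Decided clients take no turns. We consider only states reachable by turns from the initial state $D_0$.

**Claim 3.** *Every turn ends, and there is no infinite sequence of turns.*

*Proof.* Otherwise, we obtain an infinite sequence of activations in which some client is activated infinitely often but never reaches an output. By Claim 2, it never reaches its goal.

We turn this sequence into a fair execution. Crash each client that is activated only finitely often, after its last turn, or initially if it has none. There are at most four such clients, and all are outside the ports. For each mailbox used only finitely often, insert infinitely many activations after its last use. Its ports are empty from then on. Also insert infinitely many activations of every trap agent.

Apply Claim 2 to the same schedule with the crashed clients merely left inactive. It shows that neither the crashes nor the inserted activations are visible during the original activations. We have a failing fair execution with at most $4\le f$ crashes, a contradiction. ∎

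By König's lemma, each state has a finite *height*, the maximum number of turns that can follow it.

Client $q$ is the *target* of $p$ in $D$ if $q$ is undecided and the turn of $p$ uses $m_{pq}$. A client has at most one target. Two clients *race* if each is the other's target. If undecided clients $p$ and $q$ do not race, their turns involve disjoint sets of agents, so $Dpq=Dqp$.

Fix a rooted spanning tree of $K$. For a walk $W$, let $[W]\in\pi_1(K)$ be the class obtained by joining both ends to the root through the tree. This map respects concatenation. For close vertices $u,v$, write $[u,v]$ for the class of the single step from $u$ to $v$.

Let $T$ be a set of clients. A *$T$-labeling from $D$* assigns an element $\delta_E(x,y)\in\pi_1(K)$ to all $x,y\in T$ and all states $E$ reachable from $D$ by turns of $T$, subject to three conditions:

- **(L1)** $\delta_E(x,y)\,\delta_E(y,z)=\delta_E(x,z)$.
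- **(L2)** If $p\in T$ is undecided and neither $x$ nor $y$ is its target, then $\delta_{Ep}(x,y)=\delta_E(x,y)$.
- **(L3)** If $x$ and $y$ are decided with values $u$ and $v$, then $\delta_E(x,y)=[u,v]$.

Condition (L1) implies $\delta_E(x,x)=1$ and $\delta_E(y,x)=\delta_E(x,y)^{-1}$. Two states *agree on $T$* if the clients of $T$ and all their mailboxes have the same local states in both.

**Claim 4.** *Let $|T|=3$, and let $D$ and $D'$ agree on $T$. Any $T$-labelings $\delta$ from $D$ and $\delta'$ from $D'$ satisfy $\delta_D=\delta'_{D'}$.*

*Proof.* We use induction on the height of $D$. Turns of $T$ preserve agreement on $T$, and the target relation within $T$ is the same in both states.

Take distinct $x,y\in T$ that do not race. If both are decided, (L3) gives $\delta_D(x,y)=\delta'_{D'}(x,y)$. Otherwise, one of them, say $x$, is undecided and does not target the other. By (L2) and induction,
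$$\delta_D(x,y)=\delta_{Dx}(x,y)=\delta'_{D'x}(x,y)=\delta'_{D'}(x,y).$$
At most one pair among three clients races. Its label is determined by those of the other two pairs through (L1). ∎

**Claim 5.** *There is a labeling from $D_0$ for the set of all five clients.*

*Proof.* We define $\delta_D$ by increasing height. If all clients are decided, use (L3). Their values are pairwise close by (F2), and closed walks of length three are contractible. Hence (L1) holds.

Otherwise, for each undecided $p$, let $U_p$ be the set of all clients except its target, so that $|U_p|\ge4$. We first show that $\delta_{Dp}$ and $\delta_{Dq}$ agree on $U_p\cap U_q$ for any two undecided clients $p,q$.

- Suppose that they do not race. The turn of one does not give the other a new target. By (L2), both labelings agree on $U_p\cap U_q$ with $\delta_{Dpq}=\delta_{Dqp}$.
- Suppose that they race. Then $U_p\cap U_q$ consists of the other three clients. The states $Dp$ and $Dq$ agree on this set, so Claim 4 applies to the labelings already defined.

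Choose an undecided $p$. Let $q$ be its target, or let $q=p$ if it has none. Then $U_p\cup U_q$ contains all clients. Fix $o\in U_p\cap U_q$. Put $\lambda(x)=\delta_{Dp}(o,x)$ for $x\in U_p$, and $\lambda(x)=\delta_{Dq}(o,x)$ for $x\in U_q$. These definitions are consistent. Set
$$\delta_D(x,y)=\lambda(x)^{-1}\lambda(y).$$
This satisfies (L1), agrees with $\delta_{Dp}$ on $U_p$, and agrees with $\delta_{Dq}$ on $U_q$.

For any undecided $r$, it follows that $\delta_D$ agrees with $\delta_{Dr}$ on both $U_r\cap U_p$ and $U_r\cap U_q$. These two sets cover $U_r$, and they intersect because at most three clients are excluded in total. By (L1), the agreement extends to all of $U_r$. This is (L2).

Decided clients belong to $U_p$ and keep their values in $Dp$, so (L3) also holds. ∎

Let $\delta$ be the labeling of Claim 5, and fix a side $ij$. Consider a state $E$ reachable from $D_0$ by turns of $T_{ij}$. For $x\in T_{ij}$, let $v_E(x)$ be the value that $x$ obtains when it alone takes turns from $E$ until it is decided. The clients outside $T_{ij}$ are still on their starts. By (F3), the output of $x$ has $S\subseteq T_{ij}$, and hence $v_E(x)\in C_{ij}$.

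Define $\delta'_E(x,y)$ as the class of the subpath of $C_{ij}$ from $v_E(x)$ to $v_E(y)$. This is a $T_{ij}$-labeling:

- (L1) holds because $C_{ij}$ is a path.
- (L2) holds because a turn of $p$ can change $v_E(x)$ only if $x$ is its target. In every other case, either $x=p$, or $x$ is decided, or the turn touches neither $x$ nor its mailboxes.
- (L3) holds because decided values are close and $C_{ij}$ is induced.

By Claim 4, $\delta_{D_0}(i,j)=\delta'_{D_0}(i,j)$.

When client $i\in\{1,2,3\}$ runs alone from $D_0$, condition (F3) forces $S\subseteq\{i\}$. Its value then lies on both paths meeting at corner $i$, so it is their common endpoint. Thus $\delta_{D_0}(i,j)=[C_{ij}]$ for each side. By (L1),
$$[C]=\delta_{D_0}(1,2)\,\delta_{D_0}(2,3)\,\delta_{D_0}(3,1)=1.$$
Therefore $C$ is contractible. This proves Theorem 3. ∎

**Remark.** Part C of each proof uses only that an agent's actions are determined by its own observation history. Undecidability therefore persists, for the same crash bounds, if plans are replaced by arbitrary deterministic strategies with unlimited memory.

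## 5 Limits of Solving MAPPCF

The enumeration in Lemma 1 finds a solution whenever one exists, but it runs forever on unsolvable instances. Nontermination on some such instances cannot be avoided.

The *worst-case makespan* of a solution in SYN is the least time from which, in every execution with at most $f$ crashes, all correct agents stay on their goals.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

1. *No algorithm both returns a solution for every solvable instance and reports failure for every unsolvable instance.*
2. *No computable function of the instance size bounds the size of a smallest solution over all solvable instances.*
3. *In SYN, no computable function of the instance size bounds the optimal worst-case makespan over the instances where this optimum is finite.*

*Proof.* The first statement follows directly from Theorem 1. A bound as in the second would let us decide solvability by testing finitely many sets of plans.

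For the third, a solution with worst-case makespan at most $B$ remains a solution if every agent stops after step $B$. Its plans then become decision trees of depth $B$, and there are finitely many of these. The solutions built in Theorem 2 have finite worst-case makespan. A computable bound would therefore decide contractibility, contrary to Lemma 2. ∎

## 6 Related Work

**Path Planning for Multiple Agents.** Without faults, feasibility of pebble motion on undirected graphs is decidable in polynomial time (Kornhauser, Miller, and Spirakis 1984). Pathfinding becomes NP-complete on directed graphs (Nebel 2024) and PSPACE-complete for large agents (Zhang, Kamiyama, and Yoshiwatari 2026). Fioravantes et al. (2025) study temporary breakdowns and prove that repairing a schedule without increasing its makespan is NP-hard.

The closest result to ours is the NP-hardness theorem of Okumura and Tixeuil (2023). Their reduction encodes a satisfying assignment as a choice of disjoint paths. Their diode gadgets already use possible crashes of auxiliary agents to restrict motion on undirected graphs, and our doors and witnesses build on that idea. Their verification theorem is compatible with ours, since it takes the plans as part of the input.

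**Distributed Computability.** The use of loop contractibility is due to Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997). The latter also treat models stronger than read/write memory. The task solved by our five clients is a variant of their loop agreement. Claims 4 and 5 derive the corresponding obstruction directly for pairwise mailboxes. The distinction there between commuting and racing turns follows the indistinguishability arguments of Fischer, Lynch, and Paterson (1985) and Herlihy (1991). Our contribution is to enforce such tasks using only starts, goals and an undirected graph, including under synchronous execution.

**Decentralized Control.** Incomparable information is a known source of undecidability in distributed synthesis (Pnueli and Rosner 1990). Gimbert (2022) proves undecidability for asynchronous games with causal memory, using a finite grid whose dimensions the strategy chooses. The grid in Section 4.1 has the same feature. In those frameworks, the reduction can prescribe the communication architecture and the winning condition directly.

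## 7 Conclusion and Discussion

MAPPCF on undirected graphs is RE-complete with either detector, for every fixed $f\ge10$ in SYN and every fixed $f\ge4$ in SEQ. For these crash bounds, a solver that always terminates must restrict its instances or miss some solutions. Three questions remain open.

- **Fewer crashes:** We do not claim that the two thresholds are optimal. In particular, decidability for $f=1$ is unresolved.
- **Restricted workspaces:** Our graphs are nonplanar and have unbounded degree. The proofs do not cover planar graphs or grids.
- **Fixed team size:** The core has four agents in SYN and fifteen in SEQ, but the number of witnesses and keepers grows with $K$. We do not know whether a fixed total number of agents suffices for undecidability.
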